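\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Exy}{\mathbf{E}_x\sum_y}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PQ}{\textit{PQ}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\hi}{\mathrm{hi}}

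\title{Quantum Predictive Learning and\\ the Classical Cost of the Last Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gavinsky showed that some relational concept classes can be learned
efficiently from quantum examples although they have no short classical
hypotheses. We show that a class can resist even hypotheses that have almost
all of the necessary quantum memory.

Our class has $n$-bit queries and $n$-bit labels. An efficient learner takes
$O(1)$ quantum examples, keeps $n$ qubits, and answers any query correctly with
probability $5/6$. A hypothesis made of $n-1$ qubits cannot reach accuracy
$2/3$ without $\Omega(2^n)$ additional classical bits. This is optimal both in
the number of qubits and in the order of the number of bits.

More generally, we find the asymptotically exact accuracy of the best
hypothesis for every quantum dimension up to $2^n$, when the classical part is
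a small fraction of $2^n$ bits. We also show that a quantum memory of any size
is of no help unless it holds $n-O(1)$ bits of max-information about the
concept.
\end{abstract}

\section{Introduction}

We study how much of the quantum memory of a predictive learner can be
replaced by classical memory.

Let $X$ be a set of queries and $Y$ a set of labels. A \emph{relational
concept} is a set $\ell\subseteq X\times Y$, and a label $y$ is a correct
answer to $x$ if $(x,y)\in\ell$. The learner first receives examples of an
unknown member $\ell$ of a known class $\Cl$. It is then given a query and has
to answer it. We call whatever it carries from the first phase into the second
its \emph{hypothesis}. For a quantum learner the hypothesis may contain qubits,
which are measured only after the query has arrived.

\subsection{Previous work}

Gavinsky~\cite{G08} introduced the predictive quantum model \PQ, which extends
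the quantum examples of Bshouty and Jackson~\cite{BJ95} to relations. Starting
from the Hidden Matching problem~\cite{BJK04}, he constructed an efficiently
\PQ-learnable class with $n$-bit queries for which classical hypotheses of
accuracy $2/3$ need $\Omega(2^{n/2})$ bits. He called classes that need
$2^{\Omega(n)}$ bits \emph{unspeakable}.

Later progress was stated in terms of advice and communication. Aaronson,
Buhrman and Kretschmer~\cite{ABK24} obtained the corresponding separation for
advice, and asked whether $n$ qubits can be worth $\Omega(2^n)$ bits for a
relation. Montanaro~\cite{M19} had proved such a bound for a sampling problem,
and Kretschmer et al.~\cite{K25} proved a nearly optimal one for a
cross-entropy score.

The closest work is that of Anselm, Ding, Gilboa and Grewal~\cite{ADGG26}, who
answered the question. They gave two relations that need $\Omega(2^n)$
classical bits and have $n$-qubit one-way protocols. The first is hard even for
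two-way protocols. The second is efficiently verifiable, and its receiver has a
short input and performs a Clifford measurement. Thus the optimal bound against
\emph{purely classical} messages is theirs. We also use two of their ideas:
accepting a Fourier coefficient when its magnitude lies in a two-sided window,
and describing the effect of a classical message as a shift of a Gaussian.

A state of $q$ qubits can be written down approximately in $O(2^q)$ bits. Hence
the bounds of~\cite{ADGG26} extend to messages that also contain $n-C$ qubits,
for a large enough constant $C$. That argument does not locate the threshold
for the number of qubits, and it says nothing about memories with more than $n$
qubits. Bounds near the threshold were known for the task of reconstructing a
state from qubits and bits~\cite[Theorem~24]{BHLSW05}. Our decoder has an
easier task, since any correct label will do.

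\subsection{Our results}

A \emph{$(D,c)$-representation} of a class encodes each concept by a
$D$-dimensional quantum state and $c$ classical bits, from which queries are
answered (Definition~\ref{d:rep}). Encoding and decoding are computationally
unrestricted. A learner that keeps $q$ qubits and $c$ bits gives a
$(2^q,c)$-representation, whatever its running time and its access to the
concept.

\begin{theorem}\label{t:main}
There is a constant $\delta>0$ such that, for every large $n$, there is a
relational concept class $\Cl$ with $X=Y=\{0,1\}^n$ that has the following
properties.
\begin{enumerate}
\item[(i)] $\Cl$ is efficiently learnable in \PQ\ from $O(1)$ examples. The
hypothesis consists of $n$ qubits and no classical bits, and a query is
answered by a Clifford measurement.
\item[(ii)] Every $(2^{n-1},\delta2^n)$-representation of $\Cl$ has accuracy
below $2/3$ on some concept. In particular, every class of functions that
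approximates $\Cl$ has more than $2^{\delta2^n}$ members.
\end{enumerate}
\end{theorem}

The thresholds $5/6$ (in the definition of \PQ) and $2/3$ are those
of~\cite{G08}. Part~(ii) is a special case of an exact trade-off. The class
comes with a distribution $\mu$ on its concepts and with three constants
\[
p_0\approx0.4738,\qquad p_1\approx0.8355,\qquad 0.659<p_*<0.666 .
\]
Let $\operatorname{acc}(D,c)$ be the best $\mu$-average accuracy of a
$(D,c)$-representation of $\Cl$.

\begin{theorem}\label{t:trade}
For every $\eps>0$ there is $\delta>0$ such that, for all large $n$ and all
$1\le D\le2^n$,
\[
\Bigl|\operatorname{acc}(D,\delta2^n)
-\max\Bigl\{p_*,\ p_0+\frac{D}{2^n}(p_1-p_0)\Bigr\}\Bigr|\le\eps .
\]
\end{theorem}

The first term of the maximum is attained without any qubits, and the second
without any classical bits. So in this range nothing is gained by combining the
two resources. Since $(p_0+p_1)/2<p_*$, the first $n-1$ qubits are
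asymptotically worthless, and the last one raises the accuracy from below $2/3$
to above $5/6$.

The next theorem puts no bound on the dimension.

\begin{theorem}\label{t:mixed}
For every $\eps>0$ there is $\delta>0$ such that the following holds for all
large $n$. Consider a representation of $\Cl$ with $\delta2^n$ classical bits
and quantum states of any finite dimension. Suppose that for every classical
string $w$ there is a state $\sigma_w$ such that all states $\rho$ used
together with $w$ satisfy $\rho\preceq\delta2^n\sigma_w$. Then the
$\mu$-average accuracy is at most $p_*+\eps$.
\end{theorem}

In other words, accuracy $2/3$ requires either $\Omega(2^n)$ classical bits or
$n-O(1)$ bits of max-information in the quantum part. For example, it is not
enough to apply a concept-dependent unitary to $n-C$ clean qubits and
arbitrarily many maximally mixed ones, when $C$ is a large constant.

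Theorems~\ref{t:main}--\ref{t:mixed} can also be read as statements about
one-way communication, with the concept given to Alice and the query to Bob.
For advice they give a hierarchy with steps of a single qubit.

\begin{corollary}\label{c:advice}
There is a relation with $n$-bit inputs and outputs that, for all large $n$, is
solved with probability $5/6$ in quantum polynomial time with $n$ qubits of
advice. No algorithm with $n-1$ qubits and $\delta2^n$ bits of advice solves it
with probability $2/3$ for all large $n$.
\end{corollary}

Our concepts are indexed by Gaussian vectors. The lower bounds have two steps.
First we show that, even next to a quantum memory, a short classical string can
only shift the Gaussian vector. Then we treat a fixed shift. We view the
hypothesis as a function of the Gaussian vector and show that it is essentially
affine in the direction selected by the answer. The weight of its linear part
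is at most $D/2^n$, and this gives the formula in Theorem~\ref{t:trade}. The
constant $\delta$ that we obtain is very small, and we do not optimize it.

\section{Definitions and tools}

Throughout, $N=2^n$. We write $|\cdot|$ for the norm of a finite-dimensional
Hilbert space (for matrices, the Frobenius norm) and $\|\cdot\|$ for the
operator norm. We denote by $Z$ a standard Gaussian number and by $G$ a
standard Gaussian vector in $\R^N$.

A Hermitian operator $R$ on $\C^D\otimes\C^N$ is regarded as an $N\times N$
array of $D\times D$ blocks $R_{jk}$. Put
\[
\tr_2R=\sum_jR_{jj},\qquad R[u]=\sum_{j,k}u_ju_kR_{jk}\quad(u\in\R^N),\qquad
(R^\Gamma)_{jk}=R_{kj}.
\]
We use the notation $T[u]$ for arrays of vectors as well. Note that
$\tr_2(R^2)=\sum_{j,k}R_{jk}^*R_{jk}=\tr_2((R^\Gamma)^2)$.

\subsection{Predictive learning and hybrid hypotheses}

\begin{definition}[\cite{G08}]
For a concept $\ell$ let $Y_x=\{y:(x,y)\in\ell\}$. A \emph{quantum example} is
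the state
\[
\sum_{(x,y)\in\ell}\frac{\ket{x,y}}{\sqrt{|X|\,|Y_x|}} .
\]
A class is \emph{efficiently learnable in \PQ} if there is a quantum algorithm,
running in time polynomial in $\log|X|$, that first receives examples, then
receives a query, and answers correctly with probability at least $5/6$ for
every concept and every query. A class of functions $X\to Y$
\emph{approximates} $\Cl$ if, for each concept, one of its members is correct
on at least $2/3$ of the queries.
\end{definition}

\begin{definition}\label{d:rep}
A \emph{$(D,c)$-representation} assigns to each concept a possibly random pair
$(w,\rho)$. Here $w$ belongs to a fixed set of size at most $2^c$, and $\rho$
is a state on $\C^D$. For every $w$ and $x$ it also specifies a POVM
$(M^w_{xy})_{y\in Y}$. Its \emph{accuracy} on $\ell$ is the expectation of
$\sum_{y\in Y_x}\tr(\rho M^w_{xy})$, with $x$ uniform.
\end{definition}

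An approximating class of size $2^c$ is a $(1,c)$-representation of accuracy at
least $2/3$ on every concept. Our lower bounds hold on average over the
concepts, so they remain true with shared randomness.

\subsection{Gaussian space}

For functions on $\R^N$ with values in a finite-dimensional Hilbert space, put
$\ip\Psi\Xi=\E\ip{\Psi(G)}{\Xi(G)}$, and let $\|\cdot\|_2$ be the associated
norm. The adjoint of $\partial_j$ is $\partial_j^\dagger=g_j-\partial_j$, and
$\partial_j\partial_k^\dagger=\delta_{jk}+\partial_k^\dagger\partial_j$. If
$\Psi_r$ is the component of $\Psi$ of Hermite degree $r$, then
\begin{equation}\label{e:number}
\sum_j\|\partial_j\Psi\|_2^2=\sum_rr\|\Psi_r\|_2^2,\qquad
\sum_{j,k}\|\partial_j\partial_k\Psi\|_2^2=\sum_rr(r-1)\|\Psi_r\|_2^2 .
\end{equation}
The orthonormal Hermite polynomials are $h_0=1,\ h_1(z)=z,\ \dots$. For unit
vectors $v,v'$ they satisfy
$\E\,h_r(\ip vG)h_s(\ip{v'}G)=\delta_{rs}\ip v{v'}^r$.

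We will need Talagrand's transportation inequality.

\begin{lemma}[\cite{T96}]\label{l:T2}
Every distribution $\nu$ on $\R^N$ can be coupled with the standard Gaussian
distribution $\gamma$ so that the expected squared distance is at most
$2\,d_{KL}(\nu\|\gamma)$, with relative entropy measured in nats.
\end{lemma}

The coupling in~\cite{T96} is built from monotone maps, one coordinate at a
time, so it depends measurably on $\nu$.

\section{The concept class $\Cl$}

Identify $X$, $Y$ and the coordinates of $\R^N$ with the field $\F=\F_{2^n}$.
Its arithmetic can be set up in polynomial time~\cite{S90}. Let
$\Tr:\F\to\F_2$ be the trace. For $x,y\in\F$ and $g\in\R^N$ put
\[
v_{xy}(j)=N^{-1/2}(-1)^{\Tr(xj^3+yj)},\qquad z_{xy}(g)=\ip{v_{xy}}g .
\]
For each $x$ the vectors $v_{xy}$ form an orthonormal basis. We write $\E_x$
for the average over $x\in\F$. Inside $\Exy$ we often abbreviate $v_{xy}$ to
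$v$.

Since $j^3+k^3=(j+k)^3+jk(j+k)$, a pair $\{j,k\}$ of distinct elements is
determined by $(j^3+k^3,\,j+k)$. Orthogonality of characters therefore gives
\begin{equation}\label{e:four}
\Exy v(j)v(k)v(j')v(k')=\frac1N\bigl(\delta_{jk}\delta_{j'k'}
+\delta_{jj'}\delta_{kk'}+\delta_{jk'}\delta_{kj'}
-2\cdot\mathbf 1_{j=k=j'=k'}\bigr).
\end{equation}
Hence, for an array $T=(T_{jk})$ of vectors in a Hilbert space,
\begin{equation}\label{e:design}
\Exy|T[v]|^2\le\frac2N|T|^2\qquad\text{whenever }\sum_jT_{jj}=0 .
\end{equation}

Let $\chi$ be the indicator of $\{z:0.7\le|z|\le2.57\}$. For a function $f$ put
\[
p_0(f)=\E f(Z),\qquad p_1(f)=\E Z^2f(Z),\qquad p_*(f)=\sup_t\E f(t+Z).
\]
We omit the argument when $f=\chi$. If $\Phi$ is the Gaussian distribution
function, then
\begin{align*}
p_0&=2\bigl(\Phi(2.57)-\Phi(0.7)\bigr)=0.47375\ldots,\\
p_1&=p_0+2\bigl(0.7\,\Phi'(0.7)-2.57\,\Phi'(2.57)\bigr)=0.83546\ldots
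\end{align*}
For $t\ge0$ we have $\E\chi(t+Z)\le u(t)+\Phi(-0.7-t)$, where
$u(t)=\Phi(2.57-t)-\Phi(0.7-t)$. The function $u$ increases up to $t=1.635$ and
decreases afterwards. This gives the following upper bounds.
\[
\begin{array}{c|cccccc}
t&[0,0.5]&[0.5,0.9]&[0.9,1.2]&[1.2,1.4]&[1.4,1.5]&[1.5,\infty)\\\hline
u(t)&0.4016&0.5319&0.6062&0.6371&0.6459&0.6503\\
\Phi(-0.7-t)&0.2420&0.1151&0.0548&0.0288&0.0179&0.0140
\end{array}
\]
Also $\E\chi(1.5+Z)>0.659$. Thus
\begin{equation}\label{e:numbers}
\tfrac12(p_0+p_1)<0.659<p_*<0.666<\tfrac23,\qquad 0.999\,p_1>\tfrac56 .
\end{equation}

Define $A_f(g)=\Exy f(z_{xy}(g))\,vv^T$. The diagonal entries of this matrix
are all equal. We write $A^\circ$ for a matrix $A$ with its diagonal set to
zero. Put
\[
\psi_g=g/|g|,\qquad
\Delta(g)=\bigl\|A_\chi^\circ(g)-(p_1-p_0)\psi_g\psi_g^T\bigr\|,\qquad
\eps_n=\sqrt{\E\Delta(G)} .
\]

\begin{definition}
A vector $g$ is \emph{typical} if $\Delta(g)\le\eps_n$ and, for every $x$, the
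averages over $y$ of $\chi(z_{xy})$, $z_{xy}^2\chi(z_{xy})$ and $z_{xy}^2$ are
within $1/n$ of $p_0$, $p_1$ and $1$, respectively. The class $\Cl$ consists of
the concepts
\[
\ell_g=\{(x,y):\ 0.7\le|z_{xy}(g)|\le2.57\}
\]
with $g$ typical. The distribution $\mu$ is that of $\ell_G$, conditioned on
$G$ being typical.
\end{definition}

\begin{lemma}\label{l:typical}
We have $\eps_n\to0$, and $G$ is typical with probability $1-o(1)$.
\end{lemma}

We prove this in Section~\ref{s:fixed}, with the same tool that gives the lower
bound.

\subsection{Efficient \PQ-learning of $\Cl$}

We prove Theorem~\ref{t:main}(i). Let the target be $\ell_g$ with $g$ typical,
and write $\psi=\psi_g$. The learner's aim is to prepare $\psi$. All $o(1)$
terms are uniform in $g$.

\paragraph{From an example to a noisy copy.}
This step decodes a BCH syndrome in superposition, in the spirit of decoded
quantum interferometry~\cite{J24}. By typicality, an example is $o(1)$-close to
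\[
\frac1{N\sqrt{p_0}}\sum_{x,y}\chi(z_{xy})\ket{x,y}.
\]
Apply the Fourier transform
$\ket{x,y}\mapsto N^{-1}\sum_{s,r}(-1)^{\Tr(xs+yr)}\ket{s,r}$. For $j\ne k$ the
amplitude of $\ket{j^3+k^3,j+k}$ becomes $(A_\chi)_{jk}/\sqrt{p_0}$.

Now measure whether $(s,r)$ has this form. That is the case exactly when
$r\neq0$ and the $\F_2$-linear equation $rj^2+r^2j=s+r^3$ is solvable, and then
the solutions are $j$ and $k$. If so, use a fresh qubit in the state
$(\ket0+\ket1)/\sqrt2$ to order the two solutions, and reversibly replace
$(s,r)$ and that qubit by the ordered pair. On this branch the unnormalized
state is
\[
(2p_0)^{-1/2}\sum_{j\ne k}(A_\chi)_{jk}\ket{j,k}.
\]
Keep its first register, whose reduced state is $(A_\chi^\circ)^2/(2p_0)$. On
the other branch output $I/N$. Since $\Delta(g)=o(1)$, the output $\rho_0$
satisfies
\[
\|\rho_0-\lambda_0\psi\psi^T\|=o(1),\qquad
\lambda_0=\frac{(p_1-p_0)^2}{2p_0}\in(0,1).
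\]

\paragraph{Purification.}
We use repeated swap tests, as in~\cite{B97,C23}. A swap test on two copies of
$\rho_i$ passes with probability at least $1/2$. It then leaves each register
in the state $\rho_{i+1}=(\rho_i+\rho_i^2)/(1+\tr\rho_i^2)$.

Suppose that $\|\rho_i-\lambda_i\psi\psi^T\|=o(1)$. The difference has trace
norm at most $2$, so $\tr\rho_i^2=\lambda_i^2+o(1)$. Therefore
\[
\|\rho_{i+1}-\lambda_{i+1}\psi\psi^T\|=o(1),\qquad
\lambda_{i+1}=\frac{\lambda_i+\lambda_i^2}{1+\lambda_i^2}.
\]
The sequence $\lambda_i$ increases to $1$. Fix a constant $L$ with
$\lambda_L\ge0.9995$. Repeating failed tests with fresh copies produces
$\rho_L$ from at most $4^L$ examples in expectation. The learner gives up after
$2000\cdot4^L$ examples, which happens with probability at most $0.0005$.
Otherwise it keeps the $n$-qubit state $\rho_L$. This state has an eigenvector
$o(1)$-close to $\psi$ with eigenvalue $\lambda_L-o(1)$.

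\paragraph{Answering a query.}
Given $x$, the learner measures in the basis $(v_{xy})_y$. This is a Clifford
measurement, because $j\mapsto\Tr(xj^3)$ is a quadratic form over $\F_2$. On
$\psi$ it gives a correct label with probability
$\sum_y\chi(z_{xy})z_{xy}^2/|g|^2=p_1-o(1)$. The overall success probability is
at least $0.999\,p_1-o(1)$, which exceeds $5/6$ for large $n$.\qed

\subsection{$\Cl$ remains unspeakable with $n-1$ qubits}

A \emph{measurement} is a family $M=(M_{xy})$ of positive semidefinite
$D\times D$ matrices with $\sum_yM_{xy}=I$ for every $x$. In a \emph{partial
measurement} we only require $\sum_yM_{xy}\preceq I$. Fix an even $C^2$
function $f:\R\to[0,1]$ with $|f'|,|f''|\le\Lambda$. To a measurement we
associate the matrix
\[
H(g)=\Exy f(z_{xy}(g))\,M_{xy},\qquad 0\preceq H(g)\preceq I .
\]

Let $(w,\rho)$ be jointly distributed with $G$, where $w$ takes at most $2^c$
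values. Each $w$ determines a measurement $M^w$, with matrix $H_w$, and a set
$\St_w$ of states that contains $\rho$. We consider two settings.
\begin{itemize}
\item[(I)] $D\le N$, and $\St_w$ is the set of all states.
\item[(II)] $D$ is arbitrary, and $\St_w$ is the set of states
$\rho\preceq\kappa N\sigma_w$, where $\sigma_w$ is a state and
$1/N\le\kappa\le1$.
\end{itemize}

The first lemma replaces the dependence between $w$ and $G$ by a shift.

\begin{lemma}\label{l:shift}
Fix an integer $J\ge1$ and let $c\le4^{-J}N$. Assume either setting (I), or
setting (II) with $\kappa\le16^{-J}/J$. For large $n$ there are a random vector
$m$ with $\E|m|^2\le2^{1-J}N$ and a standard Gaussian vector $\tilde G$,
independent of $(w,m)$, such that
\[
\E\tr\bigl(\rho H_w(G)\bigr)\le
\E\max_{\rho'\in\St_w}\tr\bigl(\rho'H_w(m+\tilde G)\bigr)+24\Lambda J^{-1/4}.
\]
\end{lemma}

The next two lemmas deal with a fixed measurement and a fixed shift $m\in\R^N$.

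\begin{lemma}\label{l:fixed}
If $D\le N$, then
\[
\E\lmax H(m+G)\le
\max\Bigl\{p_*(f),\ p_0(f)+\frac DN\bigl(p_1(f)-p_0(f)\bigr)\Bigr\}
+(\Lambda+2)\Bigl(\frac{|m|^2}N\Bigr)^{1/4}+o(1).
\]
Moreover, $\E\lmax H(G)\le\max\{p_0(f),p_1(f)\}+o(1)$. The $o(1)$ terms depend
only on $n$ and $\Lambda$.
\end{lemma}

\begin{lemma}\label{l:fixedmixed}
For any $D$, any state $\sigma$ and $1/N\le\kappa\le1$, with $\rho$ ranging
over states,
\[
\E\max_{\rho\preceq\kappa N\sigma}\tr\bigl(\rho H(m+G)\bigr)
\le p_*(f)+2\Lambda\kappa^{1/2}+4\kappa^{1/4}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bounds on accuracy in Theorems
\ref{t:main}--\ref{t:mixed}]
Choose $f\ge\chi$ as above with $\int(f-\chi)\le\eps/4$. Then $p_0(f)$,
$p_1(f)$ and $p_*(f)$ exceed $p_0$, $p_1$ and $p_*$ by at most $\eps/4$.

Given a representation, let $(w,\rho)$ encode $\ell_G$ if $G$ is typical, and
be any fixed allowed pair otherwise. By Lemma~\ref{l:typical}, the
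$\mu$-average accuracy is at most $\E\tr(\rho H_w(G))+o(1)$. Put
$\delta=16^{-J}/J$ and apply Lemma~\ref{l:shift}. Then condition on $(w,m)$ and
apply Lemma~\ref{l:fixed}, or Lemma~\ref{l:fixedmixed} with $\kappa=\delta$. By
concavity, $\E(|m|^2/N)^{1/4}\le2^{(1-J)/4}$. So for a large enough constant
$J$ the error terms from these lemmas total at most $\eps/2+o(1)$.

This proves Theorem~\ref{t:mixed} and the upper bound on $\operatorname{acc}$
in Theorem~\ref{t:trade}. Taking $D=N/2$ and $\eps<2/3-0.666$, and
using~\eqref{e:numbers}, we obtain Theorem~\ref{t:main}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:advice}]
List the algorithms so that each appears infinitely often. At length $n$, the
$n$th algorithm together with its best advice for each concept is a
$(2^{n-1},\delta2^n)$-representation. Define the relation at that length to be
a concept $\ell_g$ on which this representation has accuracy below $2/3$. The
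$n$-qubit advice is $\psi_g$.
\end{proof}

It remains to prove Lemmas~\ref{l:typical}--\ref{l:fixedmixed}.

\subsection{What a measurement can extract}

For a partial measurement $M$ define
\[
Q=\Exy M_{xy}\otimes vv^T,\qquad \alpha(M)=\frac1N\,\Exy\|M_{xy}\|\le1 .
\]

\begin{lemma}\label{l:Q}
Let $M$ be a partial measurement of any dimension $D$.
\begin{enumerate}
\item[(a)] If $T$ is an array of vectors in $\C^D\otimes\mathcal H$, for a
Hilbert space $\mathcal H$, then $\Exy|M_{xy}^{1/2}T[v]|^2\le\frac4N|T|^2$.
\item[(b)] $\tr_2(Q^2)\preceq\frac4NI$.
\item[(c)] $\|Q\|\le\alpha(M)+O(N^{-1/8})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=\sum_jT_{jj}$ and $T'_{jk}=T_{jk}-\delta_{jk}u/N$. Then
$T[v]=T'[v]+u/N$ and $|T|^2=|T'|^2+|u|^2/N$. Use~\eqref{e:design} and
$M_{xy}\preceq I$ for the first summand, and $\sum_yM_{xy}\preceq I$ for the
second. This bounds the left side by $\frac4N|T'|^2+2|u|^2/N^2\le\frac4N|T|^2$.

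(b) For a unit vector $\phi$ put $T_{jk}=Q_{jk}\phi$. By Cauchy--Schwarz and
(a),
\[
\ip\phi{\tr_2(Q^2)\phi}=|T|^2
=\Exy\ip{M_{xy}^{1/2}T[v]}{M_{xy}^{1/2}\phi}\le2N^{-1/2}|T| .
\]

(c) View a unit vector $\omega\in\C^D\otimes\C^N$ as a $D\times N$ matrix.
Write $\omega=\omega_1+\omega_2$, where $\omega_1$ carries the singular values
above $N^{-1/4}$. The projection $\Pi$ onto the column space of $\omega_1$ has
rank at most $N^{1/2}$. By (b),
\[
\ip{\omega_1}{Q\omega_1}^2\le|Q(\Pi\otimes I)|^2
=\tr\bigl(\Pi\tr_2(Q^2)\bigr)\le4N^{-1/2}.
\]
The matrix $T=\omega_2^*\omega_2$ has $\tr T\le1$ and $|T|\le N^{-1/4}$. Let
$T'=T-(\tr T/N)I$. By Cauchy--Schwarz and~\eqref{e:design},
\[
\ip{\omega_2}{Q\omega_2}\le\Exy\|M_{xy}\|\,T[v]
\le\alpha(M)+\sqrt N\Bigl(\Exy|T'[v]|^2\Bigr)^{1/2}
\le\alpha(M)+\sqrt2\,N^{-1/4}.
\]
The triangle inequality for $\omega\mapsto|Q^{1/2}\omega|$ finishes the proof.
\end{proof}

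For a function $\Psi$ with values in $\C^D\otimes\mathcal H$ put
$\En_R(\Psi)=\sum_{j,k}\ip{\partial_j\Psi}{R_{jk}\partial_k\Psi}$. For a
polynomial of degree $K$, \eqref{e:number} gives
$\En_R(\Psi)\le K\|R\|\,\|\Psi\|_2^2$. We need to remove the factor $K$. The
error term below is a ``crossing'' term, of the kind that governs intrinsic
freeness in~\cite{BBH23}.

\begin{lemma}\label{l:fock}
If $R$ is Hermitian, $\tr_2(R^2)\preceq b^2I$, and $\Psi$ is a polynomial of
degree at most $K$, then
\[
\En_R(\Psi)\le\bigl(\|R\|+KD^{1/4}b\bigr)\|\Psi\|_2^2 .
\]
\end{lemma}

\begin{proof}
Replacing $R$ by $(R^2)^{1/2}$, we may assume $R\succeq0$. Put
$B_j=R^{1/2}(I\otimes e_j)$, so that $B_j^*B_k=R_{jk}$ and $\sum_jB_jB_j^*=R$.
Let $\Xi=\sum_kB_k\partial_k\Psi$. Then
\[
\En_R(\Psi)=\|\Xi\|_2^2\le
\|\Psi\|_2\,\Bigl\|\sum_kB_k^*\partial_k^\dagger\Xi\Bigr\|_2 .
\]
Let $\Omega$ be the Hermitian block matrix with $\Omega_{kj}=B_jB_k^*$. The
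commutation relation and~\eqref{e:number} give
\[
\Bigl\|\sum_kB_k^*\partial_k^\dagger\Xi\Bigr\|_2^2
=\ip\Xi{R\,\Xi}+\sum_{j,k}\ip{\partial_k\Xi}{\Omega_{kj}\partial_j\Xi}
\le\bigl(\|R\|+K\|\Omega\|\bigr)\|\Xi\|_2^2 .
\]
Hence $\En_R(\Psi)\le(\|R\|+K\|\Omega\|)\|\Psi\|_2^2$. Finally, by
Cauchy--Schwarz,
\[
\|\Omega\|^4\le\tr\Omega^4=\sum_{i,j,k,l}\tr(R_{kl}R_{ji}R_{lk}R_{ij})
\le\sum_{i,j,k,l}|R_{kl}R_{ji}|^2=\tr\bigl((\tr_2R^2)^2\bigr)\le Db^4 .\qedhere
\]
\end{proof}

Let $\partial_v$ be the derivative in the direction $v$. If $D\le N$ and
$\deg\Psi\le n^5$, the last two lemmas give, for every partial measurement,
\begin{equation}\label{e:one}
\Exy\|M_{xy}^{1/2}\partial_v\Psi\|_2^2=\En_Q(\Psi)
\le\bigl(\alpha(M)+O(N^{-1/8})\bigr)\|\Psi\|_2^2 .
\end{equation}

We also need two estimates for Gaussian quadratic forms. A \emph{spectral part}
of $Q$ is the product of $Q$ with one of its spectral projections.

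\begin{lemma}\label{l:width}
\begin{enumerate}
\item[(a)] Let $D\le N$, $0\preceq R\preceq I$, $\tr_2R\preceq I$ and
$\tr_2(R^2)\preceq b^2I$ with $b=O(N^{-1/2})$. Then $\E\|R[G]\|\le3+o(1)$.
\item[(b)] If $R$ is a spectral part of $Q$, then for any $D$ and any state
$\sigma$,
\[
\E\max_{\rho\preceq\kappa N\sigma}
\bigl|\tr\bigl(\rho(R[G]-\tr_2R)\bigr)\bigr|\le3\sqrt\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $B_j$ as above and any $u=(u_j)\in\C^D\otimes\C^N$,
\[
|\ip u{R^\Gamma u}|=\Bigl|\sum_{j,k}\ip{B_ju_k}{B_ku_j}\Bigr|
\le\sum_{j,k}|B_ju_k|^2\le|u|^2 .
\]
So $\|R^\Gamma\|\le1$. As operators on polynomials,
\[
g_jg_k=\delta_{jk}+\partial_j^\dagger\partial_k+\partial_k^\dagger\partial_j
+\partial_j\partial_k+\partial_j^\dagger\partial_k^\dagger .
\]
Let $\Psi$ have degree at most $K=2n^2$, and expand $\ip\Psi{R[g]\Psi}$
accordingly. The first term is at most $\|\Psi\|_2^2$. The next two are
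$\En_R(\Psi)$ and $\En_{R^\Gamma}(\Psi)$, and each is at most
$(1+o(1))\|\Psi\|_2^2$ by Lemma~\ref{l:fock}. Each of the last two has absolute
value at most $Kb\|\Psi\|_2^2$, by Cauchy--Schwarz and~\eqref{e:number}.

Now take the matrix-valued polynomial $\Psi=R[g]^{n^2}$. We get
$\E\tr R[G]^{K+1}\le(3+o(1))\,\E\tr R[G]^K$. By H\"older's inequality this
implies $(\E\tr R[G]^K/D)^{1/K}\le3+o(1)$. Hence
$\E\|R[G]\|\le D^{1/K}(3+o(1))=3+o(1)$.

(b) Let $W=R[G]-\tr_2R$. Then
\[
\E W^2=2\sum_{j,k}\Bigl(\frac{R_{jk}+R_{kj}}2\Bigr)^2
\preceq2\tr_2(R^2)\preceq\frac8NI .
\]
It remains to use
$|\tr(\rho W)|^2\le\tr(\rho W^2)\le\kappa N\tr(\sigma W^2)$.
\end{proof}

\subsection{A fixed shift}\label{s:fixed}

\begin{proof}[Proof of Lemma~\ref{l:fixed}]
Write $H$ for the function $g\mapsto H(m+g)$.

\emph{Step 1: a nearly optimal polynomial of low degree.}
Let $\theta=n^2$ and $\Psi_0=e^{\theta H/2}/\|e^{\theta H/2}\|_2$. This is a
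matrix-valued function, on which $D\times D$ matrices act from the left. The
convex function $s\mapsto\ln\E\tr e^{sH}$ equals $\ln D$ at $s=0$ and is at
least $\theta\,\E\lmax H$ at $s=\theta$. Its derivative at $\theta$ therefore
satisfies
\[
\ip{\Psi_0}{H\Psi_0}\ge\E\lmax H-(\ln D)/\theta=\E\lmax H-o(1).
\]

Since $|v(j)|=N^{-1/2}$, we have $\|\partial_jH\|\le\Lambda N^{-1/2}$. In an
eigenbasis of $H$, the $(a,b)$ entry of $\partial_je^{\theta H/2}$ is
$(\partial_jH)_{ab}$ times a divided difference of
$\lambda\mapsto e^{\theta\lambda/2}$. The square of that difference is at most
$\frac{\theta^2}4(e^{\theta\lambda_a}+e^{\theta\lambda_b})$. Thus
\[
\sum_j|\partial_je^{\theta H/2}|^2
\le\frac{\theta^2}2\sum_j\tr\bigl(e^{\theta H}(\partial_jH)^2\bigr)
\le\theta^2\Lambda^2\tr e^{\theta H}.
\]
By~\eqref{e:number}, the part of $\Psi_0$ of Hermite degree above $n^5$ has
squared norm at most $\Lambda^2/n$.

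If $0\preceq F\preceq I$, deleting an orthogonal component of norm $\zeta$ from
a unit vector changes its quadratic form in $F$ by at most $2\zeta$. So after
truncating and normalizing we have a polynomial $\Psi$ with
\[
\deg\Psi\le n^5,\qquad\|\Psi\|_2=1,\qquad\E\lmax H\le\ip\Psi{H\Psi}+o(1).
\]

\emph{Step 2: the degree in the selected direction.}
Put $t_{xy}=z_{xy}(m)$ and $\Psi_{xy}=M_{xy}^{1/2}\Psi$. Then
\begin{equation}\label{e:score}
\ip\Psi{H\Psi}=\Exy\ip{\Psi_{xy}}{f(t_{xy}+z_{xy})\Psi_{xy}},\qquad
\Exy\|\Psi_{xy}\|_2^2=1 .
\end{equation}
Expand $\Psi_{xy}=\sum_rh_r(z_{xy})\Psi^r_{xy}$, where $\Psi_{xy}^r$ depends
only on the component of $g$ orthogonal to $v_{xy}$. Let
$\pi^r_{xy}=\|\Psi^r_{xy}\|_2^2$. Then
\[
\pi^1_{xy}\le\|M_{xy}^{1/2}\partial_v\Psi\|_2^2,\qquad
\sum_{r\ge2}\pi^r_{xy}\le\|M_{xy}^{1/2}\partial_v^2\Psi\|_2^2 .
\]
Lemma~\ref{l:Q}(a), applied to $T_{jk}=\partial_j\partial_k\Psi$, shows that
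\begin{equation}\label{e:two}
\Exy\sum_{r\ge2}\pi^r_{xy}\le4n^{10}/N=o(1).
\end{equation}

Let $\xi=(|m|^2/N)^{1/4}$. Call $(x,y)$ \emph{shifted} if $|t_{xy}|>\xi$, and
\emph{central} otherwise. By Parseval's identity, each $x$ has at most $\xi^2N$
shifted pairs. Applying~\eqref{e:one} to the restriction of $M$ to the shifted
pairs gives
\begin{equation}\label{e:shifted}
\E_x\sum_{y\text{ shifted}}\pi^1_{xy}\le\xi^2+o(1).
\end{equation}

For the central pairs, put
\[
S=\E_x\sum_{y\text{ central}}M_{xy},\qquad W=\ip\Psi{S\Psi},\qquad
W_1=\E_x\sum_{y\text{ central}}\pi^1_{xy}.
\]
Let $s=1/n$. Define $M'_{xy}=s(S+s)^{-1/2}M_{xy}(S+s)^{-1/2}$ on the central
pairs, and $M'_{xy}=0$ elsewhere. This is a partial measurement, and
\[
\alpha(M')\le\frac1N\Exy\tr M'_{xy}
=\frac sN\tr\bigl(S(S+s)^{-1}\bigr)\le\frac{sD}N .
\]
Apply~\eqref{e:one} to $M'$ and $(S+s)^{1/2}\Psi$, and divide by $s$. We obtain
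\begin{equation}\label{e:central}
W_1\le\Bigl(\frac DN+O(nN^{-1/8})\Bigr)(W+s)\le\frac DN\,W+o(1).
\end{equation}

\emph{Step 3: the value.}
In~\eqref{e:score}, delete all components with $r\ge2$, and also those with
$r=1$ on the shifted pairs. By~\eqref{e:two} and~\eqref{e:shifted} this costs
at most $2\xi+o(1)$. On the central pairs replace $f(t_{xy}+z_{xy})$ by
$f(z_{xy})$, at a cost of at most $\Lambda\xi$.

A shifted pair now contributes at most $p_*(f)\pi^0_{xy}$. A central pair
contributes exactly $p_0(f)\pi^0_{xy}+p_1(f)\pi^1_{xy}$, because $f$ is even
and the cross term $\E Zf(Z)$ vanishes. Therefore
\[
\ip\Psi{H\Psi}\le(1-W)p_*(f)+(W-W_1)p_0(f)+W_1p_1(f)+(\Lambda+2)\xi+o(1).
\]
If $p_1(f)\ge p_0(f)$, the first claim follows from~\eqref{e:central}.
Otherwise it follows from $p_0(f)\le p_*(f)$. If $m=0$, all pairs are central,
so $W=1$ and the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:typical}]
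For fixed $x$ the numbers $z_{xy}(G)$ are independent standard Gaussians. So
the conditions on the three averages hold for all $x$ with probability
$1-o(1)$, by Hoeffding's inequality, concentration of $|G|^2$ and a union
bound. By Markov's inequality it remains to show that $\E\Delta(G)\to0$.

Put $r(z)=\chi(z)-p_0-\frac12(p_1-p_0)(z^2-1)$. Then $p_0(r)=p_1(r)=0$.
By~\eqref{e:four},
\[
A_\chi^\circ(g)=(p_1-p_0)(gg^T)^\circ/N+A_r^\circ(g).
\]
Also $\|(gg^T)^\circ/N-\psi_g\psi_g^T\|\le\max_jg_j^2/N+\bigl||g|^2/N-1\bigr|$,
and for $g=G$ this tends to zero in mean. So it suffices to show that
$\E\|A_r^\circ(G)\|\to0$.

Given $\eps>0$, choose an even, smooth, compactly supported $\tilde r$ such
that $d=r-\tilde r$ has $\E\,d(Z)^2\le\eps^2$. By Cauchy--Schwarz
and~\eqref{e:design},
\[
|A_d^\circ|^2=\Exy d(z_{xy})A_d^\circ[v]
\le\Bigl(\frac2N\Exy d(z_{xy})^2\Bigr)^{1/2}|A_d^\circ| .
\]
Hence $\E|A_d^\circ|\le\sqrt2\,\eps$.

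Next, $|p_0(\tilde r)|$ and $|p_1(\tilde r)|$ are at most $\sqrt3\,\eps$. Apply
the second claim of Lemma~\ref{l:fixed} with $M_{xy}=v_{xy}v_{xy}^T$ to
$\pm\tilde r$, rescaled affinely into $[0,1]$. It gives
$\E\lmax(\pm A_{\tilde r})\le\sqrt3\,\eps+o(1)$. The diagonal of $A_{\tilde r}$
is constant and equal to the mean eigenvalue, so
$\|A_{\tilde r}^\circ\|\le\lmax(A_{\tilde r})+\lmax(-A_{\tilde r})$. Altogether
$\E\|A_r^\circ\|\le5\eps+o(1)$, and $\eps$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:fixedmixed}]
Expand $f(t+z)=\sum_rc_r(t)h_r(z)$. Then $H(m+g)=\sum_rH_r(g)$, where
$H_r=\Exy c_r(t_{xy})h_r(z_{xy})M_{xy}$ and $t_{xy}=z_{xy}(m)$. We have
$c_0\le p_*(f)$ and $|c_1|\le1$, and \eqref{e:number} gives
$r(r-1)c_r^2\le\Lambda^2$. In particular $H_0\preceq p_*(f)I$.

Let $r\ge2$, and let $\phi$ be a unit vector. Then $\E|H_r\phi|^2=|T|^2$, where
\[
T=\Exy c_r(t_{xy})\,M_{xy}\phi\otimes v^{\otimes r}.
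\]
View $T$ as an array indexed by its first two factors $\R^N$. Contracting the
other factors with the unit vector $v$ does not increase norms. So, as in
Lemma~\ref{l:Q}(b), Cauchy--Schwarz and Lemma~\ref{l:Q}(a) give
$|T|^2\le\sup_t|c_r(t)|\cdot2N^{-1/2}|T|$. Different degrees are orthogonal and
$\sum_{r\ge2}1/(r(r-1))=1$. Hence
$\E(\sum_{r\ge2}H_r)^2\preceq(4\Lambda^2/N)I$. As in Lemma~\ref{l:width}(b),
these degrees contribute at most $2\Lambda\sqrt\kappa$.

For $r=1$, define two maps into $\bigoplus_{x,y}\C^D$ by
\[
V\phi=\bigl(N^{-1/2}M_{xy}^{1/2}\phi\bigr)_{x,y},\qquad
B(\phi\otimes u)=\bigl(N^{-1/2}\ip{v_{xy}}uM_{xy}^{1/2}\phi\bigr)_{x,y}.
\]
Then $V^*V=I$ and $B^*B=Q$. Moreover $H_1(g)=V^*CB(I\otimes g)$, where $C$ is
the contraction that multiplies the block $(x,y)$ by $c_1(t_{xy})$. Let $\Pi$
be the spectral projection of $Q$ onto the eigenvalues at most
$1/(N\sqrt\kappa)$. Split $H_1=H'+H''$ by writing $B=B\Pi+B(I-\Pi)$.

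We have $\E H'H'^*\preceq\|B\Pi\|^2I\preceq I/(N\sqrt\kappa)$ and
$|\tr(\rho H')|^2\le\kappa N\tr(\sigma H'H'^*)$. So $H'$ contributes at most
$\kappa^{1/4}$. For $H''$, put $R=Q(I-\Pi)$. Then
$|\tr(\rho H'')|^2\le\tr(\rho R[g])$, and
$\tr_2R\preceq N\sqrt\kappa\,\tr_2(Q^2)\preceq4\sqrt\kappa\,I$. By
Lemma~\ref{l:width}(b), $H''$ contributes at most
$(7\sqrt\kappa)^{1/2}\le3\kappa^{1/4}$.
\end{proof}

\subsection{A classical string is worth only a shift}

The argument follows the mean-field method for functions whose gradients have
small Gaussian width~\cite{E18,A19}. We decompose the distribution by
conditioning on a noisy observation, as in~\cite{EM22}. Here the relevant
directions depend on the quantum state, and the two error terms pull the noise
level in opposite directions. We deal with this by choosing the noise level at
random.

\begin{proof}[Proof of Lemma~\ref{l:shift}]
Let $\eta=J^{-1/2}$. Choose $\tau$ uniformly from
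$\{2^{-J-1},\dots,2^{-2J}\}$ and a standard Gaussian vector $G'$, independently
of each other and of $(G,w,\rho)$. Put
\[
O=G+\tau^{-1/2}G',\qquad U=(w,\tau,O),\qquad m=\E[G\mid U].
\]
For each value of $\tau$, the mutual information between $G$ and $U$ is at most
$c\ln2+\frac N2\ln(1+\tau)\le\frac32\tau N$.

Conditionally on $U$, couple $G$ with a standard Gaussian vector $\tilde G$ as
in Lemma~\ref{l:T2}. Then $\tilde G$ is independent of $U$. Let
$e=G-m-\tilde G$. Since $\E[e\mid U]=0$,
\begin{equation}\label{e:euclid}
\E\bigl[|m|^2+|e|^2\bigm|\tau\bigr]
=\E\bigl[|G-\tilde G|^2\bigm|\tau\bigr]\le3\tau N .
\end{equation}
In particular $\E|m|^2\le2^{1-J}N$.

Let $Q$ be the operator of the measurement $M^w$. The numbers
$\tr(\rho M^w_{xy})/N$ form a probability distribution on the pairs $(x,y)$.
The Lipschitz bound on $f$ and Cauchy--Schwarz therefore give
\[
\tr\bigl(\rho H_w(G)\bigr)\le\tr\bigl(\rho H_w(m+\tilde G)\bigr)
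+\Lambda\sqrt{\tr(\rho Q[e])}.
\]
It remains to show that $\E\sqrt{\tr(\rho Q[e])}\le24\sqrt\eta$.

Write $Q=Q_\lo+Q_\md+Q_\hi$, where the three spectral parts correspond to the
intervals
\[
\bigl[0,\ \eta/(\tau N)\bigr],\qquad
\bigl(\eta/(\tau N),\ \eta\tau\bigr],\qquad(\eta\tau,\ \infty).
\]
They are in this order for large $n$. Put $P=\tr_2Q_\md+\eta\tau I$ and
\[
\|u\|_*=\max_{\rho'\in\St_w}
\Bigl(\frac{\tr(\rho'Q_\md[u])}{\tr(\rho'P)}\Bigr)^{1/2}.
\]
This is a seminorm on $\R^N$, and it depends only on $(w,\tau)$.

We claim that $\E\|u\|_*^2\le4$ for fixed $(w,\tau)$ and a standard Gaussian
vector $u$. In setting (I), let
$R=(P^{-1/2}\otimes I)Q_\md(P^{-1/2}\otimes I)$. Then
$\|u\|_*^2\le\|R[u]\|$. From $Q_\md\preceq\eta\tau I$, the definition of $P$
and Lemma~\ref{l:Q}(b) we get
\[
R\preceq I,\qquad\tr_2R\preceq I,\qquad
\tr_2(R^2)\preceq\frac4{N\eta^2\tau^2}I .
\]
So Lemma~\ref{l:width}(a) proves the claim. In setting (II),
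Lemma~\ref{l:width}(b) gives $\E\|u\|_*^2\le1+3\sqrt\kappa/(\eta\tau)\le4$,
since $\sqrt\kappa\le\eta4^{-J}\le\eta\tau$.

The claim applies to $G'$ and $\tilde G$, because each is independent of
$(w,\tau)$. We have
\[
e=-\tau^{-1/2}G'+\tau^{-1/2}\,\E[G'\mid U]-\tilde G .
\]
The triangle inequality and the conditional Jensen inequality now give
\begin{equation}\label{e:semi}
\E\bigl[\|e\|_*^2\bigm|\tau\bigr]\le(4\tau^{-1/2}+2)^2\le36/\tau .
\end{equation}

The three spectral parts satisfy
\[
Q_\lo[e]\preceq\frac{\eta|e|^2}{\tau N}I,\qquad
Q_\hi[e]\preceq|e|^2\tr_2Q_\hi,\qquad
\tr(\rho Q_\md[e])\le\tr(\rho P)\,\|e\|_*^2 .
\]
Hence
\[
\tr(\rho Q[e])\le\beta_1\frac{|e|^2}{\tau N}+\beta_2\,\tau\|e\|_*^2,
\]
where
\[
\beta_1=\eta+\tau N\tr(\rho\tr_2Q_\hi),\qquad
\beta_2=\eta+\tau^{-1}\tr(\rho\tr_2Q_\md).
\]

Fix $(w,\rho)$ and sum over the $J$ values of $\tau$. An eigenvalue $\lambda$
of $Q$ enters $Q_\hi$ only if $\tau<\lambda/\eta$, and it enters $Q_\md$ only
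if $\tau^{-1}<\lambda N/\eta$. Summing the geometric series,
\[
\sum_\tau\tau NQ_\hi\preceq\frac{2N}\eta Q^2,\qquad
\sum_\tau\tau^{-1}Q_\md\preceq\frac{2N}\eta Q^2 .
\]
As $\tau$ is independent of $(w,\rho)$, Lemma~\ref{l:Q}(b) yields
$\E\beta_1,\ \E\beta_2\le\eta+8/(\eta J)=9\eta$. By
Cauchy--Schwarz,~\eqref{e:euclid} and~\eqref{e:semi},
\[
\E\sqrt{\tr(\rho Q[e])}\le\sqrt{9\eta\cdot3}+\sqrt{9\eta\cdot36}
\le24\sqrt\eta .\qedhere
\]
\end{proof}

\section{Optimality of the separation}

\subsection{Both branches of the trade-off are attained}

We complete the proof of Theorem~\ref{t:trade}. An encoder may sample $g$ from
its conditional distribution given the concept. So, at a cost of $o(1)$ in
accuracy, we may assume that it is given $G$ itself.

\paragraph{The quantum branch.}
By~\eqref{e:numbers} we only need to consider $\alpha=D/N\ge1/2$. Let $\Pi$
project onto $D$ fixed coordinates. The hypothesis is $\Pi G/|\Pi G|$, and it
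is measured in the basis $(v_{xy})_y$. The outcome $y$ has probability
$z_{xy}(\Pi G)^2/|\Pi G|^2$. Replacing the denominator by $D$ changes the
accuracy by at most $\E\bigl||\Pi G|^2/D-1\bigr|=o(1)$. Given $z_{xy}(G)=z$,
the variable $z_{xy}(\Pi G)$ is Gaussian with mean $\alpha z$ and variance
$\alpha(1-\alpha)$. So the accuracy is, up to $o(1)$,
\[
\alpha^{-1}\,\E\bigl[\chi(Z)\bigl(\alpha^2Z^2+\alpha(1-\alpha)\bigr)\bigr]
=p_0+\alpha(p_1-p_0).
\]

\paragraph{The classical branch.}
We adapt the strategy of revealing coordinates from~\cite{ADGG26}. Fix
$t\in\R$. Let $\Pi$ project onto the coordinates in an $\F_2$-subspace of $\F$
of size $k=\Theta(N/\sqrt n)$. The encoder rounds these coordinates of $G$,
independently and without bias, to adjacent multiples of $1/n$. It stores the
resulting vector $\hat g$. With probability $1-o(1)$ all coordinates are at
most $n$ in absolute value, and then this takes $O(k\log n)=o(N)$ bits. By
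Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have
$|z_{xy}(\hat g-\Pi G)|\le n^{-1/4}$ for all $x,y$.

On query $x$, the decoder outputs the $y$ for which $z_{xy}(\hat g)$ is closest
to $t$. Among the vectors $\Pi v_{xy}$ there are $k$ orthogonal ones. They give
$k$ independent Gaussians $z_{xy}(\Pi G)$ of variance $k/N$, and each is within
$1/n$ of $t$ with probability $e^{-O(\sqrt n)}$. So with probability $1-o(1)$
the chosen $y$ has $z_{xy}(\Pi G)=t+o(1)$. Given $\Pi G$ and $\hat g$, the
remainder $z_{xy}(G-\Pi G)$ is a centered Gaussian of variance $1-o(1)$. The
accuracy therefore tends to $\E\chi(t+Z)$, whose supremum over $t$ is
$p_*$.\qed

\subsection{No class is more unspeakable}

By Theorem~\ref{t:main}(i), the number of qubits in part~(ii) cannot be raised.
The following form of the standard net argument (see, e.g.,~\cite{M19}) shows
that the number of bits is also optimal, for any class.

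\begin{proposition}
If a class has a $(D,c)$-representation of accuracy at least $5/6$ on every
concept, then it is approximated by a class of $2^{c+O(D)}|X||Y|$ functions.
\end{proposition}

\begin{proof}
By linearity, each concept has a string and a pure state with accuracy at least
$5/6$. Move the state to the nearest point of a net of size $2^{O(D)}$ and
radius $1/12$ in trace distance. The accuracy remains at least $3/4$.

For each pair of a string and a net point, draw $3|X||Y|$ independent functions
$h$, with $h(x)$ distributed as the answer to $x$. By Markov's inequality, each
such function approximates a given concept assigned to that pair with
probability at least $1/4$. There are at most $2^{|X||Y|}$ concepts, and
$2\cdot(3/4)^3<1$. So with positive probability every concept is approximated.
\end{proof}

Finally, a table of answers takes $|X|\lceil\log|Y|\rceil$ bits. Thus, with
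$n$-bit labels, an $\Omega(2^n)$ bound needs queries of at least
$n-\log n-O(1)$ bits.

\section{Open problems}

Theorem~\ref{t:trade} describes the limit of a small classical rate. We do not
know $\operatorname{acc}(\alpha2^n,\delta2^n)$ for a fixed $\delta>0$. Even a
moderate value of $\delta$ in Theorem~\ref{t:main} would be of interest for
experiments such as~\cite{K25}.

Theorem~\ref{t:mixed} determines the necessary max-information only up to an
additive constant. Does the exact formula of Theorem~\ref{t:trade} hold in that
setting, with the dimension $D$ replaced by the condition
$\rho\preceq D\sigma_w$?

Our learner has constant error, and our labels have no evident efficient
verification. Is there a class with the properties in Theorem~\ref{t:main}
whose $n$-qubit hypotheses never err? Is there one whose labels can be verified
efficiently, as in~\cite{ADGG26}?

\begin{thebibliography}{BHLSW05}

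\bibitem[ABK24]{ABK24} S. Aaronson, H. Buhrman and W. Kretschmer.
A qubit, a coin, and an advice string walk into a relational problem.
\emph{ITCS}, 2024. arXiv:2302.10332.

\bibitem[ADGG26]{ADGG26} R. Anselm, M. Ding, D. Gilboa and S. Grewal.
Optimal and verifiable quantum advantages in communication complexity.
arXiv:2610.05585, 2026.

\bibitem[A19]{A19} F. Augeri.
A transportation approach to the mean-field approximation.
arXiv:1903.08021, 2019.

\bibitem[BBH23]{BBH23} A. Bandeira, M. Boedihardjo and R. van Handel.
Matrix concentration inequalities and free probability.
\emph{Inventiones Mathematicae} 234, 2023.

\bibitem[B+97]{B97} A. Barenco, A. Berthiaume, D. Deutsch, A. Ekert, R. Jozsa
and C. Macchiavello. Stabilization of quantum computations by symmetrization.
\emph{SIAM Journal on Computing} 26, 1997.

\bibitem[BHLSW05]{BHLSW05} C. Bennett, P. Hayden, D. Leung, P. Shor and
A. Winter. Remote preparation of quantum states.
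\emph{IEEE Transactions on Information Theory} 51, 2005. quant-ph/0307100.

\bibitem[BJ95]{BJ95} N. Bshouty and J. Jackson.
Learning DNF over the uniform distribution using a quantum example oracle.
\emph{COLT}, 1995.

\bibitem[BJK04]{BJK04} Z. Bar-Yossef, T. S. Jayram and I. Kerenidis.
Exponential separation of quantum and classical one-way communication
complexity. \emph{STOC}, 2004.

\bibitem[C+23]{C23} A. Childs, H. Fu, D. Leung, Z. Li, M. Ozols and V. Vyas.
Streaming quantum state purification. arXiv:2309.16387, 2023.

\bibitem[E18]{E18} R. Eldan.
Gaussian-width gradient complexity, reverse log-Sobolev inequalities and
nonlinear large deviations. \emph{Geometric and Functional Analysis} 28, 2018.

\bibitem[EM22]{EM22} A. El Alaoui and A. Montanari.
An information-theoretic view of stochastic localization.
\emph{IEEE Transactions on Information Theory} 68, 2022.

\bibitem[G08]{G08} D. Gavinsky.
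Quantum predictive learning and communication complexity with single input.
arXiv:0812.3429, 2008.

\bibitem[J+24]{J24} S. Jordan et al.
Optimization by decoded quantum interferometry. arXiv:2408.08292, 2024.

\bibitem[K+25]{K25} W. Kretschmer et al.
Demonstrating an unconditional separation between quantum and classical
information resources. arXiv:2509.07255, 2025.

\bibitem[M19]{M19} A. Montanaro.
Quantum states cannot be transmitted efficiently classically.
\emph{Quantum} 3, 2019. arXiv:1612.06546.

\bibitem[S90]{S90} V. Shoup.
New algorithms for finding irreducible polynomials over finite fields.
\emph{Mathematics of Computation} 54, 1990.

\bibitem[T96]{T96} M. Talagrand.
Transportation cost for Gaussian and other product measures.
\emph{Geometric and Functional Analysis} 6, 1996.

\end{thebibliography}

\end{document}
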